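\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Global Estimation of the Large-Scale Structured Real Stability Radius with a Dimension-Free Number of Shifted Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a stable real system $x'=Ax$ under perturbations $A+B\Delta C$ with $\Delta$ real. We ask how many shifted linear solves it takes to estimate the structured real stability radius $r_\R$ with a global guarantee. Suppose that $r_\R$ is finite and that bounds $\|e^{tA}\|\le Me^{-\delta t}$ and $\|A\|\le L\delta$ are known, and put $\chi=\max\{2,\,r_\R\|B\|_F\|C\|_F/\delta\}$. We give a method that, in exact arithmetic, returns a number between the real stability radii of $A+\eps\delta I$ and $A$. It needs no smoothness assumption, and the order $n$ of the system does not enter the bound on its number of solves. For dissipative systems ($M=1$) it is a one-sided subspace method and takes $O(\chi\log(L\chi/\eps))$ block solves. For general $M$ it takes $O(M^3\chi\log(M\chi)\log(LM\chi/\eps))$. The proof rests on a comparison theorem for real stability radii, which holds although the radius is discontinuous.

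We also prove two worst-case lower bounds for deterministic methods on dissipative single-input single-output systems, for large $L$ and for $n$ at least a constant multiple of $L$. If $10\le\chi\le L^{1/20}$, then $\Omega(\chi\log L/\log\log L)$ solves are necessary. In this range, and for fixed $\eps$, our method is therefore optimal up to a factor $O(\log\log L)$. Methods that only sample the transfer function need $\Omega(L)$ samples, even for bounded $\chi$.
\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be stable, that is, let its spectral abscissa $\alpha(A)$ be negative. Let $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$ describe how uncertainty enters the system $x'=Ax$. The \textit{structured real stability radius} \cite{HP} is
\[
r_\R(A;B,C):=\inf\{\|\Delta\|:\ \Delta\in\R^{m\times p},\ \alpha(A+B\Delta C)\ge0\},
\]
where $\|\cdot\|$ is the spectral norm. With $H(s):=C(sI-A)^{-1}B$, Qiu et al.\ \cite{Qiu} proved that
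\begin{equation}\label{eq:qiu}
r_\R(A;B,C)^{-1}=\sup_{\omega\in\R}\,\inf_{\gamma\in(0,1]}\sigma_2\left(\begin{bmatrix}\Real H(\ri\omega)&-\gamma\Imag H(\ri\omega)\\ \gamma^{-1}\Imag H(\ri\omega)&\Real H(\ri\omega)\end{bmatrix}\right).
\end{equation}

When $n\gg m,p$, one can usually afford only a modest number of linear solves with matrices $sI-A$. A guaranteed answer then faces two obstacles. First, the supremum in \eqref{eq:qiu} may be attained on a narrow peak anywhere in a wide frequency range. Second, $r_\R$ is not a continuous function of the data \cite{Barmish,HP}. A small model reduction error therefore need not give a small error in the radius.

We assume that numbers $M\ge1$, $\delta>0$ and $L\ge2$ are known such that
\begin{equation}\label{eq:ass}
\|e^{tA}\|\le Me^{-\delta t}\quad(t\ge0),\qquad \|A\|\le L\delta .
\end{equation}
Every stable matrix admits such bounds. The case $M=1$ is equivalent to $A+A^T\preceq-2\delta I$, and we call it \textit{dissipative}. Write $r(\beta):=r_\R(A+\beta I;B,C)$. Given $\eps\in(0,1/2]$, we seek a number $\tilde r$ with
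\begin{equation}\label{eq:goal}
r(\eps\delta)\le\tilde r\le r(0).
\end{equation}
Thus no real perturbation of norm below $\tilde r$ destabilizes the system, while some real perturbation of norm at most $\tilde r$ moves an eigenvalue into $\Real s\ge-\eps\delta$. If $r(0)$ is finite, such numbers converge to $r(0)$ as $\eps\to0$. The cost will depend on
\[
\chi:=\max\{2,\ r(0)\|B\|_F\|C\|_F/\delta\}.
\]
For $M=1$, this number measures how conservative the small-gain bound $r(0)\ge\delta/(\|B\|_F\|C\|_F)$ is.

\subsection{Literature Review}
The level-set method of Sreedhar, Van Dooren and Tits \cite{SVT} is global, but it repeatedly solves dense Hamiltonian eigenvalue problems of size proportional to $n$. The scalable methods of Freitag and Spence \cite{FS} and of Guglielmi and Manetta \cite{GM} are local. So are the Frobenius-norm methods in \cite{GGMO,KP}.

The closest work is Aliyev's subspace method \cite{Aliyev}, which adapts the two-sided $\mathcal L_\infty$-norm framework of \cite{ABMSV}. It projects from one side onto vectors $(\ri\omega I-A)^{-j}B$ and chooses each new frequency by maximizing the reduced version of \eqref{eq:qiu}. Its convergence is proved to be locally quadratic, provided that the iterates converge, that the active singular value is simple, and that further nondegeneracy conditions hold. Whether the global maximum is found, and how large the subspace must be, is left open there.

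For the $\mathcal L_\infty$ norm, global optimality can be checked afterwards through a large structured eigenvalue problem \cite{SMV}, and residual bounds control the error of a reduced transfer function \cite{FAB}. We know of no earlier global guarantee for $r_\R$ with a number of solves bounded independently of $n$.

In this work we prove the following, assuming \eqref{eq:ass}, $r(0)<\infty$ and exact arithmetic.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:goal} can be solved with $O(\chi\log(L\chi/\eps))$ block solves if $M=1$, and with $O(M^3\chi\log(M\chi)\log(LM\chi/\eps))$ in general (Theorem~\ref{thm:main}). We count only these large-scale operations, and we assume that the small reduced problems are solved exactly.
\item[(b)] Suppose two systems satisfy \eqref{eq:ass} and their transfer functions differ by a small $\eta$. Then their real stability radii, truncated at a fixed level, bound each other after a shift of order $\eta^{1/4}$ (Theorem~\ref{thm:comp}). The exponent does not depend on $n$, $m$ or $p$.
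\item[(c)] Let $L$ be large, $n\ge5L$ and $10\le\chi\le L^{1/20}$. Then every deterministic method needs $\Omega(\chi\log L/\log\log L)$ solves in the worst case, even if $M=m=p=1$ and $\eps=1/2$ (Theorem~\ref{thm:lower}).
\item[(d)] Let $L$ be large and $n$ at least a constant multiple of $L$. Then deterministic methods that see only samples of $H$ need $\Omega(L)$ samples in the worst case, even if $M=m=p=1$ and $\chi\le25$ (Theorem~\ref{thm:samples}).
\end{enumerate}
The reduced transfer function of a scalar two-sided interpolatory method depends only on samples of $H$ \cite{MA}. Hence (a) and (d) separate one-sided from two-sided interpolation exponentially.

Several of our tools have a history. The search by bisection with an energy bound on each level follows the Goldreich--Levin and Kushilevitz--Mansour algorithms \cite{KM}. Bounding the argument of a perturbation determinant is familiar from Krein's spectral shift function \cite{Krein}. The adversary that fixes a matrix only as it is queried follows Nemirovsky \cite{Nem}.

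Section~\ref{sec:frame} describes the method, Section~\ref{sec:conv} proves (a) and (b), and Section~\ref{sec:lower} proves (c) and (d).

\section{Subspace Framework for $r_\R(A;B,C)$}\label{sec:frame}
Replacing $(A,B,C)$ by $(A/\delta,B/\|B\|_F,C/\|C\|_F)$ multiplies all radii by $\|B\|_F\|C\|_F/\delta$ and divides all shifts by $\delta$. We may therefore work in the class $\cC(M,L)$ of real triples, of any order, with
\[
\|e^{tA}\|\le Me^{-t}\quad(t\ge0),\qquad\|A\|\le L,\qquad\|B\|_F\le1,\qquad\|C\|_F\le1 .
\]
For such a triple, the Laplace representation of $R(s):=(sI-A)^{-1}$ gives
\begin{equation}\label{eq:res}
\|R(s)^j\|\le\frac{M}{(1+\Real s)^j}\qquad(\Real s>-1,\ j\ge1).
\end{equation}

The method tests trial values $\varrho=2,4,8,\dots$ for the radius. For each of them we set
\begin{equation}\label{eq:par}
\tau:=\frac1{10}\Big(\frac{\eps}{4M\varrho}\Big)^4,\qquad\eta:=\frac{\tau}{8M\varrho^2},\qquad N:=\lceil2\log(3M^2/\eta)\rceil .
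\end{equation}

A \textit{dyadic interval} is $J=[jx,(j+1)x]$ with $j\in\mathbb Z$ and $x=|J|\in\{1,2,4,\dots\}$. We associate with it a shift, a resolvent and a rectangle:
\[
s_J:=x-1+\ri(j+\tfrac12)x,\qquad R_J:=R(s_J),\qquad \mathcal R_J:=\{s:\ |\Real s|\le\tfrac14,\ \Imag s\in J\}.
\]
Long intervals are thus probed from far inside the right half-plane. We call $J$ \textit{active} if
\[
u(J):=\|H(s_J)\|+3M|J|^2\,\|CR_J\|\,\|R_JB\|>1/\varrho .
\]
Algorithm~\ref{alg} bisects active intervals and discards the others. A visited active interval of length one is a \textit{leaf}. For a leaf we form the Taylor polynomial
\[
T_J(s):=\sum_{j=1}^N(s_J-s)^{j-1}CR_J^jB .
\]

The reduced problem depends on $M$. If $M=1$, let $V$ be a real matrix with orthonormal columns. They are chosen to span the real and imaginary parts of the columns of $R_JB$ and $R_J^TC^T$ for all visited $J$, and of $R_J^2B,\dots,R_J^NB$ for all leaves. Put $A^V=V^TAV$, $B^V=V^TB$ and $C^V=CV$. We write $H^V$ and $r^V(\beta)$ for the transfer function and the shifted radii of this triple, and we set
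\begin{equation}\label{eq:red1}
\tilde r:=r^V(\eps/2)=r_\R\big(A^V+\tfrac\eps2I;B^V,C^V\big).
\end{equation}
This is a small instance of \eqref{eq:qiu}. The products $AV$ come for free, since $AR_JY=s_JR_JY-Y$ for every $Y$, and likewise $A^TR_J^TC^T$ is known, so $V^TAV$ can be assembled from the computed blocks and $B$, $C$. More precisely, if $X$ and $Y$ are real or imaginary parts of computed blocks, then $X^TAY$ is available as soon as $AY$ or $A^TX$ is; the remaining pairs need one product with $A$ per column of $R_J^TC^T$.

If $M>1$, the projection may be unstable. We then use the Taylor polynomials and set
\begin{equation}\label{eq:red2}
\tilde r:=\inf\left\{\|\Delta\|:\ \begin{array}{l}\Delta\in\R^{m\times p},\ \rank\Delta\le2,\\ |\det(I-\Delta T_J(\ri\omega))|\le\tau\text{ for some leaf }J\text{ and some }\omega\in J\end{array}\right\}.
\end{equation}
For each leaf this is a semialgebraic problem in $mp+1$ variables. In both cases $\tilde r=\infty$ is allowed.

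\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE $(A,B,C)\in\cC(M,L)$ and $\eps\in(0,1/2]$.
\ENSURE A number $\tilde r$ with $r(\eps)\le\tilde r\le r(0)$.
\FOR{$\varrho=2,4,8,\dots$}
\STATE Let $W$ be the least power of two with $W\ge L+\varrho$, and set $\mathcal Q\gets\{[0,W]\}$.
\WHILE{$\mathcal Q\ne\emptyset$}
\STATE Remove an interval $J$ from $\mathcal Q$. Compute $R_JB$, $CR_J$ and $u(J)$.
\STATE If $J$ is active and $|J|>1$, add its two halves to $\mathcal Q$.
\STATE If $J$ is active and $|J|=1$, compute $R_J^2B,\dots,R_J^NB$.
\ENDWHILE
\STATE Compute $\tilde r$ from \eqref{eq:red1} if $M=1$, and from \eqref{eq:red2} otherwise.
\STATE If $\tilde r<\varrho$, return $\tilde r$.
\ENDFOR
\end{algorithmic}
\caption{Global estimation of $r_\R(A;B,C)$.}\label{alg}
\end{algorithm}

The next lemma records what the computed vectors reveal.

\begin{lemma}\label{lem:data}
The following hold in each pass of Algorithm~\ref{alg}.
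\begin{enumerate}
\item[\bf(i)] If $|\Real s|\le1/4$ and $\Imag s\ge0$, then $\|H(s)\|\le1/\varrho$ or $s\in\mathcal R_J$ for a leaf $J$.
\item[\bf(ii)] If $J$ is a leaf and $s\in\mathcal R_J$, then $\|H(s)-T_J(s)\|\le\eta/2$.
\item[\bf(iii)] If $M=1$, then $(A^V,B^V,C^V)\in\cC(1,L)$. Moreover, (i) and (ii) hold for $H^V$ with the same leaves and the same $T_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s\in\mathcal R_J$ and $z=s_J-s$. Two applications of the resolvent identity give
\[
R(s)=R_J+zR_J^2+z^2R_JR(s)R_J .
\]
We have $|z|^2\le\frac54|J|^2$ and $\|R(s)\|\le\frac43M$, so $|z|+|z|^2\|R(s)\|\le3M|J|^2$. Hence $\|H(s)\|\le u(J)$. The leaves and the visited inactive intervals cover $[0,W]$. For $\Imag s\ge W$ we have $\|H(s)\|\le(|s|-L)^{-1}\le1/\varrho$.

(ii) Now $\Real s_J=0$ and $|z|\le3/5$. The remainder equals $z^NCR_J^NR(s)B$. By \eqref{eq:res}, its norm is at most $\frac43M^2(3/5)^N\le\eta/2$.

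(iii) The inequality $A+A^T\preceq-2I$ and the norm bounds pass to the projection. Suppose that $X=R_JY$ satisfies $VV^TX=X$. Then $(s_JI-A^V)V^TX=V^TY$. By induction,
\[
V(s_JI-A^V)^{-j}B^V=R_J^jB
\]
for every computed power. In the same way, $C^V(s_JI-A^V)^{-1}V^T=CR_J$. The two triples therefore have the same $u(J)$ for all visited $J$ and the same $T_J$ for all leaves. Now apply (i) and (ii) to the projected triple.
\end{proof}

\section{Global Convergence Analysis}\label{sec:conv}
We first show that the information in Lemma~\ref{lem:data} determines the radius in the sense of \eqref{eq:goal}. Then we count the active intervals. Throughout we use
\begin{equation}\label{eq:det}
\det(sI-A-B\Delta C)=\det(sI-A)\det(I-\Delta H(s)).
\end{equation}
The following fact is well known; see \cite{Qiu}.

\begin{lemma}\label{lem:rank}
Let $(A,B,C)\in\cC(M,L)$, $\beta<1$ and $r(\beta)<\infty$. There are a real $\Delta$ with $\rank\Delta\le2$ and $\|\Delta\|=r(\beta)$, and a point $s$ with $\Real s=-\beta$ and $\Imag s\ge0$, such that $\det(I-\Delta H(s))=0$.
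\end{lemma}

\begin{proof}
Since $\alpha$ is continuous and $\alpha(A)\le-1$, the infimum is attained at some $\Delta$ with $\alpha(A+B\Delta C)=-\beta$. Take an eigenpair $(s,v)$ with $\Real s=-\beta$ and $\Imag s\ge0$. Let $\Pi$ be the orthogonal projector onto the span of $\Real(Cv)$ and $\Imag(Cv)$. Replacing $\Delta$ by $\Delta\Pi$ keeps the eigenpair and does not increase the norm.
\end{proof}

If $\rank\Delta\le2$, write $\Delta=U_1U_2$ with inner dimension two, $\|U_1\|\le1$ and $\|U_2\|=\|\Delta\|$. Then $\det(I-\Delta X)=\det(I_2-U_2XU_1)$. For $\|\Delta\|\le\varrho$, $\varrho\ge1$ and $\|X\|,\|Y\|\le3M$, it follows that
\begin{equation}\label{eq:lip}
|\det(I-\Delta X)-\det(I-\Delta Y)|\le2(1+3M\varrho)\varrho\|X-Y\|\le8M\varrho^2\|X-Y\| .
\end{equation}

A perturbed matrix can have eigenvalues of high multiplicity, so one might expect this determinant to be exponentially small near the stability boundary. The next lemma shows that this cannot happen below the real stability radius.

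\begin{lemma}[Determinant Bound]\label{lem:harnack}
Let $(A,B,C)\in\cC(M,L)$, $\beta<1$ and $\varrho\ge1$. Let $\Delta$ be real, with $\rank\Delta\le2$ and $\|\Delta\|<\min\{\varrho,r(\beta)\}$. If $x:=\Real s+\beta\in(0,2]$, then
\[
|\det(I-\Delta H(s))|\ge\frac14\Big(\frac{x}{2M\varrho}\Big)^4 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:det}, the matrix $I-t\Delta H(z)$ is invertible for $0\le t\le1$ and $\Real z>-\beta$. So $\Delta H(z)$ has no eigenvalue in $[1,\infty)$, and the principal logarithm of $I-\Delta H(z)$ is holomorphic in this half-plane. At most two eigenvalues of $\Delta H(z)$ are nonzero. The trace of the logarithm therefore has imaginary part in $(-2\pi,2\pi)$. Hence
\[
\phi(z):=\exp\big(\tfrac14\operatorname{tr}\log(I-\Delta H(z))\big)
\]
has positive real part, and $|\phi|^4=|\det(I-\Delta H)|$. The Schwarz--Pick lemma gives
\[
|\phi'(z)|\le\frac{\Real\phi(z)}{\Real z+\beta}\le\frac{|\phi(z)|}{\Real z+\beta}.
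\]
Integrate horizontally from $s$ to the point $s'$ with $\Real s'+\beta=2M\varrho$. This yields $|\phi(s)|\ge x|\phi(s')|/(2M\varrho)$. Finally, $\|\Delta H(s')\|\le1/2$ by \eqref{eq:res}, so $|\phi(s')|^4\ge1/4$.
\end{proof}

\begin{theorem}[Comparison of Real Stability Radii]\label{thm:comp}
Let two triples in $\cC(M,L)$ have $p\times m$ transfer functions $H_1,H_2$ and shifted radii $r_1,r_2$. Let $\varrho\ge1$, $\eps\in(0,1/2]$ and $|\beta|\le1/4$, and let $\eta$ be as in \eqref{eq:par}. Suppose that every $s$ with $\Real s=-\beta$ and $\Imag s\ge0$ satisfies
\[
\|H_1(s)\|\le1/\varrho\qquad\text{or}\qquad\|H_1(s)-H_2(s)\|\le\eta .
\]
Then $r_1(\beta)\ge\min\{\varrho,\,r_2(\beta+\eps/2)\}$.
\end{theorem}

\begin{proof}
Suppose not, and take $\Delta$ and $s$ from Lemma~\ref{lem:rank} for the first triple. Then $\|H_1(s)\|\ge1/\|\Delta\|>1/\varrho$, so $\|H_1(s)-H_2(s)\|\le\eta$. By \eqref{eq:lip}, we get $|\det(I-\Delta H_2(s))|\le\tau$. But Lemma~\ref{lem:harnack}, applied to the second triple with the shift $\beta+\eps/2$, bounds this quantity below by $5\tau/2$.
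\end{proof}

Next we show that few intervals of each length are active.

\begin{lemma}[Number of Active Intervals]\label{lem:count}
At most $24M^3\varrho+\Gamma/x$ dyadic intervals of length $x$ are active. Here $\Gamma=81\varrho$ if $M=1$, and $\Gamma=16M^2\varrho\log_2(8M\varrho)$ in general.
\end{lemma}

\begin{proof}
If $J$ is active, one of the two terms of $u(J)$ exceeds $1/(2\varrho)$. We count the two possibilities separately.

\smallskip\noindent\textit{The second term.}
For $J=[jx,(j+1)x]$ we have $R_JB=\int_0^\infty e^{-\ri jxt}f(t)\,dt$, where
\[
f(t)=e^{-(x-1+\ri x/2)t}e^{tA}B,\qquad\|f(t)\|_F\le Me^{-xt}.
\]
Parseval's identity for $\sum_{l\ge0}f(t+2\pi l/x)$ on $[0,2\pi/x]$ gives
\begin{equation}\label{eq:energy}
\sum_{|J|=x}\|R_JB\|^2\le\frac{2\pi}{x}\cdot\frac{M^2}{2x(1-e^{-2\pi})^2}\le\frac{4M^2}{x^2}.
\end{equation}
The same bound holds for $CR_J$. By the Cauchy--Schwarz inequality, the second terms add up to at most $12M^3$. So at most $24M^3\varrho$ of them exceed $1/(2\varrho)$.

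\smallskip\noindent\textit{The first term for general $M$.}
Let $X$ be the least power of two with $X\ge4M\varrho$. If $|J|\ge X$, then $\|H(s_J)\|\le1/(4\varrho)$ by \eqref{eq:res}. So let $x<X$. For a dyadic interval $J$ of length $y$ with parent $J'$, we have
\[
H(s_J)-H(s_{J'})=(s_{J'}-s_J)\,CR_{J'}R_JB,\qquad|s_{J'}-s_J|=\tfrac{\sqrt5}2y .
\]
Thus \eqref{eq:energy} gives $\sum_{|J|=y}\|H(s_J)-H(s_{J'})\|\le4M^2/y$. Telescope from each interval of length $x$ to its ancestor of length $X$. An interval of length $y$ occurs in $y/x$ of these chains, so
\[
\sum_{|J|=x}\max\Big\{0,\ \|H(s_J)\|-\frac1{4\varrho}\Big\}\le\frac{4M^2}{x}\log_2X .
\]
Since $X\le8M\varrho$, at most $\Gamma/x$ of the first terms exceed $1/(2\varrho)$.

\smallskip\noindent\textit{The first term for $M=1$.}
Put $F=[B\ \ C^T]$ and $G(s)=F^TR(s)F$, so that $H$ is a block of $G$. For $\Real s>-1$, dissipativity gives $G+G^*\succeq0$. Hence $(I+\varrho G)^*(I+\varrho G)\succeq I+\varrho^2G^*G$, and
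\[
v(s):=\log|\det(I+\varrho G(s))|\ge\tfrac12\log\big(1+\varrho^2\|H(s)\|^2\big)
\]
is nonnegative and harmonic. Moreover, $sv(s)\to\varrho\|F\|_F^2\le2\varrho$ as $s\to+\infty$ along the real axis. By the Herglotz representation, there is a positive measure $\nu$ with
\[
v(x-1+\ri\omega)=\int_\R\frac{x\,d\nu(\lambda)}{x^2+(\omega-\lambda)^2},\qquad\nu(\R)\le2\varrho .
\]
For every real $y$ we have $\sum_{j\in\mathbb Z}(1+(j-y)^2)^{-1}\le1+\pi$. Therefore $\sum_{|J|=x}v(s_J)\le9\varrho/x$. If $\|H(s_J)\|>1/(2\varrho)$, then $v(s_J)>\frac12\log\frac54>\frac19$. This happens at most $81\varrho/x$ times.
\end{proof}

We can now prove the main result. A \textit{block solve} is a solve with $sI-A$ and $m$ right-hand sides, or with $sI-A^T$ and $p$ right-hand sides. All implied constants are absolute.

\begin{theorem}[Dimension-Free Global Estimation]\label{thm:main}
Let $(A,B,C)\in\cC(M,L)$ with $r(0)<\infty$. Let $\eps\in(0,1/2]$ and $\chi=\max\{2,r(0)\}$. Then Algorithm~\ref{alg} terminates, and its output satisfies $r(\eps)\le\tilde r\le r(0)$.
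\begin{enumerate}
\item[\bf(i)] If $M=1$, it performs $O(\chi\log(L\chi/\eps))$ block solves at $O(\chi\log(L\chi))$ distinct shifts, and at most as many block products with $A$. The subspace has dimension $O((m+p)\chi\log(L\chi/\eps))$.
\item[\bf(ii)] For every $M\ge1$, it performs $O(M^3\chi\log(M\chi)\log(LM\chi/\eps))$ block solves.
\end{enumerate}
\end{theorem}

\begin{proof}
We claim that in every pass
\begin{equation}\label{eq:two}
\min\{\varrho,\tilde r\}\le r(0)\qquad\text{and}\qquad\min\{\varrho,r(\eps)\}\le\tilde r .
\end{equation}

Let $M=1$. By Lemma~\ref{lem:data}, the pairs $(H,H^V)$ and $(H^V,H)$ both satisfy the hypothesis of Theorem~\ref{thm:comp} for all $|\beta|\le1/4$. The first pair with $\beta=0$ gives the first inequality. The second pair with $\beta=\eps/2$ gives the second.

Let $M>1$. The first inequality is trivial unless $r(0)<\varrho$. In that case take $\Delta$ and $s=\ri\omega$ from Lemma~\ref{lem:rank}. Then $\|H(s)\|>1/\varrho$, so $\omega$ lies in a leaf $J$. Lemma~\ref{lem:data}(ii) and \eqref{eq:lip} give $|\det(I-\Delta T_J(s))|\le\tau$, whence $\tilde r\le r(0)$.

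If the second inequality failed, some $\Delta$ feasible in \eqref{eq:red2} would have norm below $\min\{\varrho,r(\eps)\}$. At the corresponding frequency, \eqref{eq:lip} would give $|\det(I-\Delta H(\ri\omega))|\le2\tau$. This contradicts Lemma~\ref{lem:harnack} with $\beta=x=\eps$. So \eqref{eq:two} holds.

If $\tilde r<\varrho$, then \eqref{eq:two} reads $r(\eps)\le\tilde r\le r(0)$. If $\varrho>r(0)$, then \eqref{eq:two} forces $\tilde r<\varrho$. The algorithm therefore stops with a correct answer and with $\varrho\le2\chi$.

Every visited interval other than $[0,W]$ has an active parent. By Lemma~\ref{lem:count}, a pass visits at most $1+48M^3\varrho\log_2W+2\Gamma$ intervals, and each costs two block solves. It has at most $24M^3\varrho+\Gamma$ leaves, and each costs $N-1=O(\log(M\varrho/\eps))$ further solves at the same shift. Summing over $\varrho=2,4,\dots$ gives (i) and (ii).
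\end{proof}

\begin{corollary}\label{cor}
For each triple in Theorem~\ref{thm:main} there are $c,\vartheta>0$, depending on the triple, such that $0\le r(0)-\tilde r\le c\,\eps^\vartheta$. Thus the error in the radius decays exponentially in the number of solves.
\end{corollary}

\begin{proof}
For $\beta\ge0$, the minimizers defining $r(\beta)$ have norm at most $r(0)$. Every accumulation point of these minimizers as $\beta\downarrow0$ is destabilizing. Hence $r(\beta)\to r(0)$. The function $r(0)-r(\beta)$ is semialgebraic, so its Puiseux expansion bounds it by $c\beta^\vartheta$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} and Corollary~\ref{cor} include the nonsmooth cases left out of the analysis in \cite{Aliyev}. If $M=1$, Theorem~\ref{thm:comp} with $\beta=-\eps/2$ also gives a computable enclosure of the exact radius:
\[
r^V(\eps/2)\le r(0)\le r^V(-\eps/2)\qquad\text{whenever } r^V(-\eps/2)<\varrho .
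\]
\end{remark}

\section{Lower Bounds}\label{sec:lower}
In this section $M=m=p=1$, $\eps=1/2$ and $\Lambda:=L-1$. Methods are deterministic and know $n$ and $L$. A method is \textit{correct} if, whenever it stops on a triple of order $n$ in $\cC(1,L)$, its output lies in $[r(1/2),r(0)]$.

Our examples come from measures. Let $\mu$ be an even signed measure with finitely many atoms in $[-\Lambda,\Lambda]$ and with total variation at most one. The functions $f\in L^2(|\mu|)$ with $f(-\lambda)=\overline{f(\lambda)}$ form a real Hilbert space $\mathcal H_\mu$. Its dimension is the number of atoms, and its complexification is $L^2(|\mu|)$. Multiplication by $\ri\lambda$ is a skew-symmetric operator $S$ on $\mathcal H_\mu$. Taking $A=S-I$, $B=1$ and $C^T=\operatorname{sign}\mu$ gives a triple in $\cC(1,L)$ with
\[
H(s)=\int\frac{d\mu(\lambda)}{s+1-\ri\lambda}.
\]
Its order can be increased by extending $S$, $B$ and $C$ by zero. If $H(\ri\omega)$ is real and positive, then $r(0)\le1/H(\ri\omega)$ by \eqref{eq:det}.

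We obtain such measures from densities on $\R$ in three steps.
\begin{enumerate}
\item Take the image under $\lambda(t):=2\Lambda t/(1+t^2)$.
\item Discretize by the Richter--Tchakaloff theorem \cite{BT}: for a finite positive measure and $d$ integrable real functions, there is a positive measure with at most $d$ atoms and the same $d$ integrals.
\item Symmetrize, that is, average the measure with its reflection.
\end{enumerate}

For a finite multiset $Z$ in the open upper half-plane, let $\cF(Z)$ be the set of real rational functions that are bounded on $\R$ and whose poles in the upper half-plane belong to $Z$, counted with multiplicity. Let $\Phi$ be a unimodular multiple of $\prod_{z\in Z}(t-z)/(t-\bar z)$. Let $\psi$ be rational, $O(t^{-2})$ at infinity, and without poles in the closed upper half-plane. Then Cauchy's theorem gives
\begin{equation}\label{eq:hide}
\int_\R f\,\Real(\Phi\psi)\,dt=0\qquad\text{for all } f\in\cF(Z).
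\end{equation}

\subsection{Methods Based on Shifted Solves}
Here a method knows $B$ and $C$. In one \textit{query} it chooses $y\in\C^n$ and obtains one of
\[
Ay,\qquad A^Ty,\qquad(sI-A)^{-1}y,\qquad(sI-A^T)^{-1}y,
\]
for an $s$ of its choice with $\Real s>-1$.

Let $P_a(t)=\Imag a/(\pi|t-a|^2)$ be the Poisson kernel. For real $a$ we read $P_a\,dt$ as the unit mass at $a$. The next lemma moves most of the mass of a kernel to a narrower one without changing the integrals of $\cF(Z)$.

\begin{lemma}\label{lem:move}
Let $0<\theta\le1/2$, $a=\xi+\ri w$ and $a'=\xi'+\ri w'$, where $w>0$, $|\xi'-\xi|\le w$ and $0\le w'\le w/2$. Put $a''=a'+(a-a')/\theta$, and suppose that
\begin{equation}\label{eq:load}
w\sum_{z\in Z}|z-\xi'|^{-1}\le\theta^2/16 .
\end{equation}
Then there is a probability density $g\le2P_{a''}$ such that $P_a$ and $(1-\theta)P_{a'}+\theta g$ give the same integral to every $f\in\cF(Z)$.
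\end{lemma}

\begin{proof}
Let $w'>0$ and
\[
\psi(t)=\frac\ri\pi\Big(\frac{1-\theta}{t-\bar a'}+\frac{\theta}{t-\bar a''}-\frac1{t-\bar a}\Big).
\]
Then $\Real\psi=(1-\theta)P_{a'}+\theta P_{a''}-P_a$ on $\R$. Since $a=(1-\theta)a'+\theta a''$ and $|a-a'|^2\le2w^2$, we have for real $t$
\[
|\psi(t)|=\frac{\theta(1-\theta)|a''-a'|^2}{\pi|t-a||t-a'||t-a''|}\le\frac{2w^2}{\pi\theta|t-a||t-a'||t-a''|}.
\]
Normalize $\Phi(\xi')=1$. Between $\xi'$ and $t$, the factor of $\Phi$ belonging to $z$ changes by
\[
\frac{2\Imag z\,|t-\xi'|}{|t-z||\xi'-z|}\le\frac{2|t-\xi'|}{|\xi'-z|}.
\]
So \eqref{eq:load} gives $|\Phi(t)-1|\le\theta^2|t-a'|/(8w)$. We also have $|t-a''|\le2|t-a|/\theta$ and $\theta\Imag a''\ge w/2$. Together these give
\[
|(\Phi-1)\psi|\le\frac{w}{2\pi|t-a''|^2}\le\theta P_{a''}.
\]
Put $g=P_{a''}+\theta^{-1}\Real((\Phi-1)\psi)$. Then $0\le g\le2P_{a''}$ and
\[
(1-\theta)P_{a'}+\theta g-P_a=\Real(\Phi\psi).
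\]
The claim follows from \eqref{eq:hide}, and $f=1$ shows that $\int g\,dt=1$. The case $w'=0$ follows by dominated convergence.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,L_0>0$ with the following property. Let $L\ge L_0$, $n\ge5L$ and $10\le\chi_0\le L^{1/20}$. Then every correct method makes at least
\[
c_0\,\chi_0\frac{\log L}{\log\log L}
\]
queries on some triple in $\cC(1,L)$ with $A+A^T=-2I$, $C=B^T$ and $r(0)\le\chi_0$.
\end{theorem}

\begin{proof}
All estimates below are for sufficiently large $L$. Let $q$ be the largest integer with $(2^{14}q^3)^q\le\Lambda^{1/8}$. It is of order $\log L/\log\log L$. Put
\[
d=\lfloor\chi_0/10\rfloor,\quad K=2^{11}q^3,\quad\theta=\frac1{2q},\quad w_0=\Lambda^{-1/8},\quad k=\Big\lfloor\frac{dq-1}8\Big\rfloor .
\]
We answer up to $k$ queries so that two triples with very different radii remain possible.

\smallskip\noindent\textit{Step 1: answering the queries.}
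Let $\cK_j$ be the space of rational functions of $\lambda$ whose poles, with multiplicity, are permitted by the first $j$ queries. A product permits one more pole at infinity. A solve with shift $s$ permits four more poles, namely the zeros of $s+1\pm\ri\lambda$ and their conjugates. Thus $\cK_0$ consists of the constants. Each $\cK_j$ is invariant under reflection and conjugation, and the $j$th operation, with $S=\ri\lambda$, maps $\cK_{j-1}$ into $\cK_j$.

Step 2 constructs even, absolutely continuous probability measures $\mu_0,\mu_1,\dots$ on $[-\Lambda,\Lambda]$. The measure $\mu_j$ is chosen after the $j$th query is posed. It induces the same inner product on $\cK_{j-1}$ as $\mu_{j-1}$.

We maintain an isometry $\iota:\cK_j\to\C^n$ with $\iota(1)=B=C^T=e_1$, which maps the functions with $f(-\lambda)=\overline{f(\lambda)}$ to real vectors. We also maintain a subspace $\mathcal Y$, spanned by real vectors and orthogonal to the range of $\iota$. Given the $j$th query vector $y$, enlarge $\mathcal Y$ by at most two dimensions so that $y=\iota(f)+y_0$ with $f\in\cK_{j-1}$ and $y_0\in\mathcal Y$. Extend $\iota$ to $\cK_j$, using $\mu_j$ and keeping the range orthogonal to $\mathcal Y$. Then answer as if $A=S-I$, where $S$ multiplies $f$ by $\ri\lambda$ and annihilates $y_0$.

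Now let $\mu$ be any even probability measure with at most $n-2k$ atoms in $[-\Lambda,\Lambda]$ that induces the final inner product on $\cK_k$. Then $\iota$ extends to an isometry from $\mathcal H_\mu$ into $\R^n\cap\mathcal Y^\perp$. Transport $S$ by this isometry and extend it by zero. The resulting triple is consistent with all the answers.

\smallskip\noindent\textit{Step 2: hiding the mass.}
For $f_1,f_2\in\cK_j$, the real and imaginary parts of $(f_1\bar f_2)(\lambda(t))$ lie in $\cF(Z)$, where $Z$ gains at most eight points per query. Indeed, the product doubles the four poles, each pole has two nonreal preimages under $\lambda(t)$, and half of these lie in the upper half-plane. We let $\mu_j$ be the symmetrized image of a probability density on $\R$. It then suffices that each change of this density preserves the integrals of $\cF(Z)$ for the multiset $Z$ before the current query.

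Take the $d$ disjoint open discs with centers $\xi_l=\frac14+\frac l{4d}$, $1\le l\le d$, and radius $1/(8d)$. The initial density is $d^{-1}\sum_lP_{\xi_l+\ri w_0}$. Each disc keeps one current kernel $P_{\xi+\ri w}$. A query \textit{touches} a disc if one of its new points lies in that disc.

On each of the first $q-1$ touches of a disc we replace its kernel by means of Lemma~\ref{lem:move}. We take $w'=w/(8K)$, and we choose $\xi'\in[\xi-w,\xi+w]$ at distance at least $w/8$ from all the new points. One of nine equally spaced points has this property. The new current kernel is $P_{a'}$, and the term containing $g$ is never changed again. From the $q$th touch on, the disc is left alone.

We check \eqref{eq:load}. Consider a disc with fewer than $q$ touches. By induction, all points of $Z$ in it have distance at least $Kw$ from $\xi$. Indeed, after a replacement the old points have distance at least $Kw/2$ from $\xi'$, and the new points have distance at least $w/8=Kw'$. The disc contains at most $8q$ points of $Z$. There are at most $8k\le dq$ points outside it. They have distance at least $1/(16d)$ from $\xi'$, because $|\xi'-\xi_l|\le2w_0$. Since $d^2w_0\le\Lambda^{-1/40}$, the left side of \eqref{eq:load} is at most
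\[
\frac{16q}K+16d^2qw_0\le\frac1{64q^2}=\frac{\theta^2}{16}.
\]

All kernels $P_a$ that occur, including the majorants $P_{a''}$, satisfy $|a|\le2$ and $\Imag a\ge w_0(8K)^{-q}\ge\Lambda^{-1/4}$. For $|a|\le2$ we have $P_a\le25P_\ri/\Imag a$. So the density never exceeds $50\Lambda^{1/4}P_\ri$. The image of $P_\ri\,dt$ is the arcsine law on $[-\Lambda,\Lambda]$, which gives mass $O(\Lambda^{-1/2})$ to every unit interval. Our measure therefore gives mass $O(\Lambda^{-1/4})$ to every unit interval.

\smallskip\noindent\textit{Step 3: two completions.}
Discretize the image of the final density, preserving the inner product on $\cK_k$ and the mass of each interval $[l,l+1)$, $l\in\mathbb Z$. Then symmetrize. This needs at most $2(8k+2\Lambda+3)\le n-2k-2$ atoms. Summing over the unit intervals gives
\begin{equation}\label{eq:flat}
|H(s)|=O(\Lambda^{-1/4}\log\Lambda)\qquad(\Real s\ge-1/2).
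\end{equation}
The first triple therefore has $r(1/2)>\chi_0$.

There were at most $8k<dq$ touches, so some disc was touched fewer than $q$ times. For the second triple, apply Lemma~\ref{lem:move} once more to the kernel of this disc, with $\xi'=\xi$ and $w'=0$. This produces an atom of mass
\[
\kappa\ge(1-\theta)^q/d\ge1/(2d)
\]
at $\lambda_0=\lambda(\xi)\ge\Lambda/3$. Keep this atom, discretize the rest as before, and symmetrize. The rest still obeys \eqref{eq:flat}. Since $\kappa\ge\Lambda^{-1/20}/2$, we obtain
\[
H(\ri\lambda_0+\ri y)=\frac{\kappa}{2(1+\ri y)}+o(\kappa)\qquad\text{uniformly for }|y|\le1 .
\]
The imaginary part changes sign on $[-1,1]$, and the real part is at least $\kappa/5$. The second triple therefore has $r(0)\le10d\le\chi_0$.

No output is valid for both triples. Hence a correct method makes more than $k$ queries on the second.
\end{proof}

On every triple of this kind, Algorithm~\ref{alg} with fixed $\eps$ makes $O(\chi_0\log L)$ queries. The two bounds differ by a factor $O(\log\log L)$.

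\subsection{Methods Based on Transfer Function Samples}
Now the method sees neither $B$, nor $C$, nor any state vector. A \textit{sample} at a point $s$ with $\Real s>-1$ returns the first of $H(s),H'(s),H''(s),\dots$ that has not been returned before.

\begin{theorem}\label{thm:samples}
There are absolute constants $c_1,L_1>0$ such that, for $L\ge L_1$ and $n\ge L/c_1$, every correct method takes at least $c_1L$ samples on some triple in $\cC(1,L)$ with $r(0)\le25$.
\end{theorem}

\begin{proof}
Answer the first $k\le c_1L$ samples by zero. This is consistent with $H\equiv0$, for which $r(1/2)=\infty$. It suffices to construct a consistent triple with $r(0)\le25$.

A sample at $s$ is a multiple of the integral of a function $(s+1-\ri\lambda)^{-j}$. Choose $Z$ with $|Z|\le4k$ so that $\cF(Z)$ contains the real and imaginary parts of all the corresponding functions $(s+1\pm\ri\lambda(t))^{-j}$. The argument of $\Phi$ is monotone on $\R$, with total variation $2\pi|Z|$. Let $Q$ be a large constant, and let $c_1$ be small in terms of $Q$. By the pigeonhole principle, the argument varies by at most $1/Q$ on some interval
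\[
[\xi-Q/\Lambda,\ \xi+Q/\Lambda]\subset[1/4,1/2].
\]

Normalize $\Phi(\xi)=1$. Put $w=1/\lambda'(\xi)\le2/\Lambda$ and
\[
\psi(t)=-\frac{w}{\pi(t-\xi+\ri w)^2}.
\]
Then $|\psi|=P_{\xi+\ri w}$ and $\int|(\Phi-1)\psi|\,dt=O(1/Q)$. Let $\mu$ be the symmetrized image of $\Real(\Phi\psi)\,dt$. It has total variation at most one, and all $k$ samples of its transform $H$ vanish by \eqref{eq:hide}.

Substitute $t=\xi+wu$. As $L\to\infty$, we have $\lambda(\xi+wu)-\lambda(\xi)\to u$, and the contribution of the reflected part tends to zero. Uniformly in $\xi$ and in $|y|\le1$, dominated convergence and the residue theorem give
\begin{align*}
H(\ri\lambda(\xi)+\ri y)&=-\frac1{2\pi}\int_\R\frac{\Real\big((u+\ri)^{-2}\big)}{1+\ri y-\ri u}\,du+O(1/Q)+o(1)\\
&=\frac1{2(2+\ri y)^2}+O(1/Q)+o(1).
\end{align*}
Choose $Q$ and $L_1$ so that the error is at most $0.01$.

Before symmetrizing, discretize the positive and negative parts of the image measure. Preserve the integrals of the sampled functions and of their reflections, and the masses in a partition into intervals of length $0.01$. This needs $O(L)$ atoms and changes $H$ on the imaginary axis by at most $0.01$.

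The function $1/(2(2+\ri y)^2)$ has imaginary part $\mp0.08$ at $y=\pm1$, and real part at least $0.06$ on $[-1,1]$. So $H$ takes a real value of at least $0.04$ on the imaginary axis, and $r(0)\le25$.
\end{proof}

On these triples Algorithm~\ref{alg} needs only $O(\log L)$ solves. The gain comes from the norms $\|R_JB\|$ and $\|CR_J\|$, which the one-sided projection preserves and samples of $H$ do not reveal.

\section{Conclusion}
Given the bounds \eqref{eq:ass}, a finite structured real stability radius can be estimated globally, in the sense of \eqref{eq:goal}, with a number of solves that does not depend on the order of the system. For example, consider a family of discretizations in which $M$ and $\chi$ stay bounded and $L$ grows polynomially in $n$. Then $O(\log(n/\eps))$ block solves suffice. The parameter $\chi$ can be large, but Theorem~\ref{thm:lower} shows that deterministic methods cannot avoid a linear dependence on it in the stated range.

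We have not optimized the constants or tested the method numerically, and we do not claim that the dependence on $M$ or $\eps$ is optimal. The remaining factor $\log\log L$, lower bounds for randomized methods, and the effect of inexact solves are open.

\begin{thebibliography}{99}
\bibitem{Aliyev} N. Aliyev, Subspace method for the estimation of large-scale structured real stability radius, arXiv:2105.01001, 2021.
\bibitem{ABMSV} N. Aliyev, P. Benner, E. Mengi, P. Schwerdtner and M. Voigt, Large-scale computation of $\mathcal L_\infty$-norms by a greedy subspace method, \textit{SIAM J. Matrix Anal. Appl.} 38 (2017), 1496--1516.
\bibitem{Barmish} B. R. Barmish, P. P. Khargonekar, Z. C. Shi and R. Tempo, Robustness margin need not be a continuous function of the problem data, \textit{Systems Control Lett.} 15 (1990), 91--98.
\bibitem{BT} C. Bayer and J. Teichmann, The proof of Tchakaloff's theorem, \textit{Proc. Amer. Math. Soc.} 134 (2006), 3035--3040.
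\bibitem{FAB} L. Feng, A. C. Antoulas and P. Benner, Some a posteriori error bounds for reduced-order modelling of (non-)parametrized linear systems, \textit{ESAIM Math. Model. Numer. Anal.} 51 (2017), 2127--2158.
\bibitem{FS} M. A. Freitag and A. Spence, A new approach for calculating the real stability radius, \textit{BIT} 54 (2014), 381--400.
\bibitem{GGMO} N. Guglielmi, M. G\"urb\"uzbalaban, T. Mitchell and M. L. Overton, Approximating the real structured stability radius with Frobenius-norm bounded perturbations, \textit{SIAM J. Matrix Anal. Appl.} 38 (2017), 1323--1353.
\bibitem{GM} N. Guglielmi and M. Manetta, Approximating real stability radii, \textit{IMA J. Numer. Anal.} 35 (2015), 1402--1425.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, \textit{Mathematical Systems Theory I}, Springer, 2005.
\bibitem{KP} V. Katewa and F. Pasqualetti, On the real stability radius of sparse systems, \textit{Automatica} 113 (2020), 108685.
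\bibitem{Krein} M. G. Krein, On the trace formula in perturbation theory, \textit{Mat. Sbornik} 33 (1953), 597--626.
\bibitem{KM} E. Kushilevitz and Y. Mansour, Learning decision trees using the Fourier spectrum, \textit{SIAM J. Comput.} 22 (1993), 1331--1348.
\bibitem{MA} A. J. Mayo and A. C. Antoulas, A framework for the solution of the generalized realization problem, \textit{Linear Algebra Appl.} 425 (2007), 634--662.
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, \textit{J. Complexity} 8 (1992), 153--175.
\bibitem{Qiu} L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young and J. C. Doyle, A formula for computation of the real stability radius, \textit{Automatica} 31 (1995), 879--890.
\bibitem{SMV} P. Schwerdtner, E. Mengi and M. Voigt, Certifying global optimality for the $\mathcal L_\infty$-norm computation of large-scale descriptor systems, \textit{IFAC-PapersOnLine} 53 (2020), 4279--4284.
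\bibitem{SVT} J. Sreedhar, P. Van Dooren and A. L. Tits, A fast algorithm to compute the real structured stability radius, in \textit{Stability Theory}, Birkh\"auser, 1996, 219--230.
\end{thebibliography}

\end{document}
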